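# Stochastic ADMM without Variance Reduction for Nonconvex Optimization: The Critical Multiplier Step and the Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic alternating direction method of multipliers (ADMM) with one sample per iteration, for a smooth nonconvex loss and an arbitrary lower semicontinuous regularizer, both bounded below. Huang, Chen and Lu (2016) left its convergence and complexity open. We show that the answer depends on the length of the multiplier step, and we find the critical length. Below it, the method reaches an $\epsilon$-stationary point with $O(1/\epsilon^2)$ samples when the constraint matrix has full row rank. Above it, the method can cycle far from every stationary point. Applying the method to a lifted problem gives $O(1/\epsilon^2)$ with no rank condition and no constraint qualification, and with a noise term that matches the lower bound up to an absolute constant. In contrast, the classical multiplier step has no finite complexity for any constant stepsize and any penalty above the smoothness constant. With vanishing stepsizes and an $\ell_0$ penalty, it solves a different problem, which we compute in closed form.

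## 1 Introduction

Stochastic gradient descent finds a point of a smooth nonconvex function with $\mathbb E\|\nabla f(x)\|^2\le\epsilon$ from $O(1/\epsilon^2)$ samples (Ghadimi and Lan, 2013). This is optimal under bounded variance (Arjevani et al., 2023). With a convex regularizer, one sample per iteration still suffices (Davis and Drusvyatskiy, 2019; Gao et al., 2024). For general nonconvex regularizers, Xu et al. (2019) obtain the same order using large mini-batches.

These methods need the proximal map of the whole regularizer, which is expensive for structured models such as the graph-guided fused lasso. ADMM avoids it by working with the formulation
$$\min_{x,y}\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=c. \tag{1}$$
Here $f$ is smooth, nonconvex and accessed through stochastic gradients, and $g$ may be nonsmooth, nonconvex and extended-valued. Examples include the $\ell_0$ and capped-$\ell_1$ penalties and sparsity, rank and integrality constraints.

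Ouyang et al. (2013) introduced the single-sample stochastic ADMM (S-ADMM) for convex problems. For nonconvex problems, Huang, Chen and Lu (2016) observed that its multiplier inherits the gradient noise. They turned to variance reduction and left the complexity of S-ADMM as a question. Later analyses also make the gradient error small. Huang and Chen (2018) use batches of size $O(1/\epsilon)$. Huang, Chen and Huang (2019), Bian et al. (2020) and Deng et al. (2025) use variance-reduced estimators, which can give faster rates but need smoothness of the sampled functions. The closest single-sample result is that of Huang, Zhang and Alacaoglu (2025), who treat polyhedral constraints with the smoothed augmented Lagrangian method of Zhang and Luo (2020).

A second obstacle is the usual requirement that $A$ have full row rank. It fails in the graph-guided model, where $A$ stacks a graph matrix on the identity. With exact gradients it can be avoided through slack variables (Jiang et al., 2019; Sun and Sun, 2023), or through prox-regularity and subtransversality (Lin et al., 2026). We know of no earlier $O(1/\epsilon^2)$ sample bound for (1) with both $g$ and $A$ arbitrary, for any batch size.

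This paper removes both obstacles. Let $\rho$ be the penalty, $1/\eta$ the primal stepsize, $\tau\rho$ the multiplier stepsize, and $\sigma_A$ the smallest eigenvalue of $AA^T$. Our contributions are the following.

1) **The critical multiplier step is $\tau=\rho\sigma_A/\eta$.** At any fixed fraction of this value, with $\rho$ large enough, single-sample ADMM has complexity $O(1/\epsilon^2)$ for every $g$. At any fixed larger multiple it can cycle, however small the stepsize.

2) **Problem (1) can be solved at the optimal rate for arbitrary $g$ and $A$.** Each iteration uses one sample, one proximal map of $g$ and a few matrix-vector products. The noise term of the complexity does not depend on $A$ or $B$.

3) **The classical step $\tau=1$ fails.** No constant stepsize and penalty above the smoothness constant give a finite complexity. With vanishing stepsizes, the method replaces the $\ell_0$ penalty by an explicit continuous penalty whose height is smaller by the factor $\pi^2/12$.

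### 1.1 Organization

Section 2 describes the methods and Section 3 states their convergence properties. Section 4 works out an example, and Section 5 concludes. Proofs are in the appendices.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|y\|_H^2=y^THy$. The symbol $\partial g$ denotes the limiting subdifferential. Expectation conditional on everything before the $t$-th sample is written $\mathbb E_t$.

## 2 Single-Sample ADMM Methods for Nonconvex Optimization

The augmented Lagrangian of (1) is
$$\mathcal L_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .$$
All methods in this paper are instances of the following scheme.

> **Algorithm 1.** Input: $x_0$, $y_0\in\operatorname{dom}g$, $\lambda_0$, $\rho>0$, $H\succeq0$, and deterministic $\eta_t,\tau_t>0$.
>
> For $t=0,\dots,T-1$:
> 1. $y_{t+1}\in\arg\min_y\ \mathcal L_\rho(x_t,y,\lambda_t)+\frac12\|y-y_t\|_H^2$.
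> 2. $e_t=Ax_t+By_{t+1}-c$ and $\hat\lambda_t=\lambda_t-\rho e_t$.
> 3. Draw one stochastic gradient $v_t$ at $x_t$, and set $x_{t+1}=x_t-(v_t-A^T\hat\lambda_t)/\eta_t$.
> 4. $\lambda_{t+1}=\lambda_t-\tau_t\rho(Ax_{t+1}+By_{t+1}-c)$.
>
> Output: $(x_t,y_{t+1},\hat\lambda_t)$, with $t$ uniform in $\{0,\dots,T-1\}$.

The choice $\tau_t=1$, $H=0$ gives the iteration of **S-ADMM**, in the linearized form of Huang, Chen and Lu (2016).

### 2.1 Damped ADMM

We call Algorithm 1 **D-ADMM** when
$$\tau_t=\kappa\,\frac{\rho\sigma_A}{\eta_t},\qquad 0<\kappa<1. \tag{2}$$
Short multiplier steps have been used before, for example by Hong and Luo (2017) and Zhang and Luo (2020). Here they serve two purposes. First, steps 2–4 give
$$A^T\lambda_{t+1}=(1-\tau_t)A^T\lambda_t+\tau_t\big(v_t+(\eta_tI-\rho A^TA)(x_{t+1}-x_t)\big),$$
so the multiplier averages the noise.

Second, suppose $A=-B=I$, $c=0$ and $H=0$. Then $y_{t+1}$ is a proximal point of $\zeta_t=x_t-\lambda_t/\rho$, and for small steps
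$$\zeta_{t+1}-\zeta_t\approx-(v_t-\lambda_t)/\eta_t+(\rho/\eta_t-\tau_t)(y_{t+1}-x_t).$$
The proximal map of a nonconvex function can jump. The last term pushes $\zeta_t$ away from a jump if $\tau_t<\rho/\eta_t$, and back across it if $\tau_t>\rho/\eta_t$. This suggests the threshold proved in Section 3.

### 2.2 Lifted Damped ADMM

For general $A$ and $B\neq0$, fix $\beta>0$ and let $L$ be the smoothness constant of $f$. Consider
$$\min_{(x,z,w),\,y}\ f(x)+\frac L2\|w\|^2+g(y)\qquad\text{s.t.}\quad x-z=0,\quad \beta(Az+By-c)-w=0. \tag{3}$$
This has the form (1) with smooth block $(x,z,w)$, and its constraint matrix $\mathcal A$ satisfies $\mathcal A\mathcal A^T\succeq I$.

The slack $w$ follows Jiang et al. (2019). On its own, it would multiply the noise term of our bound by a factor of order $\beta^2\|A\|^2$. The copy $z$ prevents this, because the noise enters only through $x$, which does not appear in the stiff constraint.

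> **Algorithm 2 (LD-ADMM).** Given a feasible $(x_0,y_0)$, run Algorithm 1 on (3) from $((x_0,x_0,0),y_0)$, with zero initial multiplier, constant $\eta$, and
> $$\rho=160L,\qquad \tau=\rho/(2\eta),\qquad H=\rho\beta^2(\|B\|^2I-B^TB).$$
> Output $(z_t,y_{t+1},\mu_t)$ for a uniform $t$. Here $\mu_t=\beta\hat\lambda_t^{(2)}$, and $\hat\lambda_t^{(2)}$ is the block of $\hat\lambda_t$ belonging to the second constraint.

With this $H$, the $y$-step is one proximal map of $g$. Table 1 compares the methods.

**Table 1.** Methods without variance reduction, for nonconvex $g$.

| Method | Multiplier factor $\tau$ | Rank condition on $A$ | Batch size | Samples |
|---|---|---|---|---|
| Mini-batch ADMM (Huang and Chen, 2018) | $1$ | yes | $O(1/\epsilon)$ | $O(1/\epsilon^2)$ |
| S-ADMM (Theorem 7) | $1$ | even for $A=I$ | $1$ | no finite bound |
| D-ADMM (Theorem 4) | $\kappa\rho\sigma_A/\eta$ | yes | $1$ | $O(1/\epsilon^2)$ |
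| LD-ADMM (Theorem 6) | $\rho/(2\eta)$ | no | $1$ | $O(1/\epsilon^2)$ |

## 3 Convergence Analysis

Assumptions 1–3 hold throughout. Assumption 4 is used only where stated.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz. The noise $\xi_t=v_t-\nabla f(x_t)$ satisfies $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

**Assumption 2.** The values $f^*=\inf f$ and $g^*=\inf g$ are finite.

**Assumption 3.** The function $g$ is proper and lower semicontinuous. The $y$-subproblems have solutions, which are selected measurably.

**Assumption 4.** $AA^T\succeq\sigma_AI$ for some $\sigma_A>0$.

Solutions of the $y$-subproblems exist automatically when $\rho B^TB+H\succ0$, as in LD-ADMM. For a feasible start we put $\Delta=f(x_0)+g(y_0)-f^*-g^*$. We use the stationarity notion of Huang, Chen and Lu (2016).

**Definition 1.** A random triple $(x,y,\lambda)$ is $\epsilon$-stationary for (1) if each of
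$$\mathbb E\|\nabla f(x)-A^T\lambda\|^2,\qquad \mathbb E\operatorname{dist}^2(B^T\lambda,\partial g(y)),\qquad \mathbb E\|Ax+By-c\|^2$$
is at most $\epsilon$.

The positive results follow in three steps.

- We build a potential that, for fixed $y$, has a Lipschitz gradient in $(x,\lambda)$. Noise therefore affects it only at second order, and a jump of $y$ can only lower it.
- We show that the potential is bounded below and decreases in expectation, up to that second-order term.
- We bound the residuals of Definition 1 by its rate of decrease.

### 3.1 Convergence Analysis of D-ADMM

In this subsection Assumption 4 holds, $\tau_t$ is given by (2), and
$$\rho\ge\frac{40L}{\kappa(1-\kappa)\sigma_A},\qquad \eta_t\ge\max\Big\{\frac{100\rho\|A\|^2}{1-\kappa},\ \|H\|\Big\}. \tag{4}$$
Put $\gamma=\kappa\rho\sigma_A/2$, and define
$$R(x,\lambda)=\max_b\Big\{f(x)-f(x-b)-\langle A^T\lambda,b\rangle-\frac\gamma2\|b\|^2\Big\},\qquad V_t=\mathcal L_\rho(x_t,y_t,\lambda_t)+R(x_t,\lambda_t).$$

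The term $R$ is comparable to $\|\nabla f(x)-A^T\lambda\|^2/(2\gamma)$. Adding such a term to $\mathcal L_\rho$ goes back to Di Pillo and Grippo (1979). Writing it as a proximal gap makes it smooth without second derivatives of $f$. Related envelopes appear in Davis and Drusvyatskiy (2019) and Zhang and Luo (2020). Ours involves only $f$, which is why $g$ can be arbitrary.

Progress is measured by
$$\Theta_t=\|\nabla f(x_t)-A^T\lambda_t\|^2+\|\rho A^Te_t\|^2+\|H(y_{t+1}-y_t)\|^2 .$$
The optimality condition of step 1 is $B^T\hat\lambda_t-H(y_{t+1}-y_t)\in\partial g(y_{t+1})$. Hence
$$\|\nabla f(x_t)-A^T\hat\lambda_t\|^2\le2\Theta_t,\qquad \operatorname{dist}^2(B^T\hat\lambda_t,\partial g(y_{t+1}))\le\Theta_t,\qquad \|e_t\|^2\le\frac{\Theta_t}{\rho^2\sigma_A}. \tag{5}$$
Let $N$ be a constant with $3L\sigma^2+\rho\,\mathbb E_t\|A\xi_t\|^2\le N$ for all $t$. One can always take $N=(3L+\rho\|A\|^2)\sigma^2$.

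**Lemma 2.** For every $t$,
$$\mathbb E_tV_{t+1}\le V_t-\frac{1-\kappa}{2\eta_t}\,\Theta_t+\frac N{\eta_t^2}.$$

**Lemma 3.** Let $x_t^\circ$ be the projection of $x_t$ onto $\{x:Ax+By_t=c\}$. Then
$$V_t\ge f(x_t^\circ)+g(y_t)+\frac{\rho\sigma_A}8\|x_t-x_t^\circ\|^2+\frac{\|\nabla f(x_t)-A^T\lambda_t\|^2}{8\rho\sigma_A}.$$
If $(x_0,y_0)$ is feasible and $\lambda_0=0$, then $V_0-f^*-g^*\le2\Delta$.

Appendices A and B contain the proofs. Summing Lemma 2 and using $V_T\ge f^*+g^*$ proves the next theorem.

**Theorem 4.** From any starting point, D-ADMM satisfies
$$\sum_{t=0}^{T-1}\frac{\mathbb E\Theta_t}{\eta_t}\le\frac2{1-\kappa}\Big(V_0-f^*-g^*+N\sum_{t=0}^{T-1}\frac1{\eta_t^2}\Big).$$
In particular, with $\rho$ fixed and a constant $\eta$ of order $\sqrt T$, the output is $\epsilon$-stationary after $T=O(1/\epsilon^2)$ iterations.

With vanishing stepsizes there is also an almost sure statement, proved in Appendix C.

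**Theorem 5.** Let $H=0$, let $B$ have full column rank, and suppose $\sum1/\eta_t=\infty$ and $\sum1/\eta_t^2<\infty$. Almost surely, every cluster point $(\bar x,\bar\lambda)$ of $(x_t,\lambda_t)$ admits a $\bar y$ with
$$\nabla f(\bar x)=A^T\bar\lambda,\qquad A\bar x+B\bar y=c,\qquad \bar y\in\arg\min_y\mathcal L_\rho(\bar x,y,\bar\lambda).$$
Such a triple is stationary for (1). If the objective has bounded level sets on the feasible set, then $(x_t,\lambda_t)$ is almost surely bounded.

### 3.2 Convergence Analysis of LD-ADMM

The main result needs no assumption on $A$. Let $M=\max\{\|A\|,\|B\|\}$.

**Theorem 6.** Let $0<\epsilon\le L\Delta$, and run LD-ADMM with
$$\eta=200\rho\Big(2+\beta^2M^2+\frac{\sigma^2}\epsilon\Big),\qquad T=\Big\lceil\frac{100\eta\Delta}\epsilon\Big\rceil .$$
Its output is $\epsilon$-stationary for the original problem (1) in each of the following cases.

**(a)** For arbitrary $g$ and $A$, take $\beta^2=25\Delta/(L\epsilon)$. Then
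$$T=O\Big(\frac{L\Delta\sigma^2}{\epsilon^2}+\frac{M^2\Delta^2}{\epsilon^2}+\frac{L\Delta}\epsilon\Big).$$

**(b)** If $B=-I$ and $g$ is $G$-Lipschitz, with $A$ arbitrary, take $\beta^2=3G/(L\sqrt\epsilon)+2/L^2$. Then
$$T=O\Big(\frac{L\Delta\sigma^2}{\epsilon^2}+\frac{M^2G\Delta}{\epsilon^{3/2}}+\frac{(L+M^2/L)\Delta}\epsilon\Big).$$

**(c)** Under Assumption 4, with $g$ arbitrary, take $\beta^2=1/\sigma_A+1/L^2$. In (3), delete $w$ and multiply both constraints by $\sqrt3$. Accordingly, triple $H$ and $\eta$ and use $\mu_t=\sqrt3\beta\hat\lambda_t^{(2)}$. Then
$$T=O\Big(\frac{L\Delta\sigma^2}{\epsilon^2}+\frac{(LM^2/\sigma_A+M^2/L)\Delta}\epsilon\Big).$$

All implied constants are absolute.

The proof is in Appendix D. Arjevani et al. (2023) show that, under Assumption 1, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\delta^4)$ samples in the worst case to reach $\mathbb E\|\nabla f(x)\|\le\delta$, for $\delta\le c_0\sqrt{L\Delta}$ with an absolute constant $c_0$. Their problem is the case $g=0$, $A=-B=I$, $c=0$ of (1). So the order $1/\epsilon^2$ is optimal, and the first term of each bound is optimal up to an absolute constant.

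Case (b) covers graph-guided models with $\ell_1$ or capped-$\ell_1$ penalties. Case (c) shows that the condition number of $A$ need not multiply the noise term.

### 3.3 Convergence Analysis of S-ADMM and Long Multiplier Steps

We now show that damping is needed. Take $A=-B=I$, $c=0$, $H=0$ and $L=1$. Call an instance *hard* if:

- $f\equiv0$ and $\sigma\le1$;
- $g\ge-1$ is semialgebraic and $1$-Lipschitz;
- $\operatorname{dist}(0,\partial g(y))\ge1/16$ whenever the first coordinate of $y$ lies in $(-16,16)$.

A run is *trapped* while the first coordinates of $x_t$ and $y_t$ stay in $[-1,1]$. During that time the iterates, and all their averages, are at distance at least $15$ from every point with a subgradient of norm below $1/16$. Averaging or recomputing the multiplier therefore cannot repair a trapped run.

**Theorem 7.** Let $\rho\ge1$, $\eta>0$ and $\tau\in(0,1]$ be constant.

**(a)** If $\tau(2\eta-\rho)>2\rho$, there are a noiseless one-dimensional hard instance and a nonempty open set of starts $(x_0,\lambda_0)\in[-1,1]^2$, with $y_0=x_0$, from which Algorithm 1 is trapped forever.

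**(b)** Let $\tau=1$. For every $T$ and $\delta>0$, there are a hard instance and a feasible start with $\lambda_0=0$ and $\Delta\le2$ from which S-ADMM is trapped for $T$ iterations with probability at least $1-\delta$.

Appendix E gives the constructions. For $\tau=\kappa\rho/\eta$, the condition in (a) reads $\kappa(2-\rho/\eta)>2$. It holds for every $\kappa>1$ once $\eta$ is large, so the bound $1$ on $\kappa$ in (2) cannot be raised. In (b), the parameters may depend on $T$ and $\epsilon$.

It remains to see what S-ADMM does with vanishing stepsizes. We answer this for $g=\nu\|\cdot\|_0$ with $\nu>0$. Let $h=\sqrt{2\nu/\rho}$ be the hard-thresholding level, and define
$$\psi(w)=\frac\rho4\sum_{k=1}^\infty\min\Big\{w^2,\frac{h^2}{k^2}\Big\}. \tag{6}$$
This function is Lipschitz and equals $\pi^2\nu/12$ for $|w|\ge h$. Outside the set $D=\{0\}\cup\{\pm h/k:k\ge1\}$, its derivative is $\psi'(w)=\frac\rho2w\lfloor h/|w|\rfloor$.

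For $w\ne0$, let $U(w)$ be the closed interval between the one-sided derivatives of $\psi$. Put $U(0)=[-\rho h,\rho h]$, which is twice the subdifferential of $\psi$ at $0$. We apply $U$ to vectors coordinatewise.

**Theorem 8.** Let $g=\nu\|\cdot\|_0$, $B=-I$ and $c=0$, with $A$ and $\rho>0$ arbitrary. Let $f$ be an average of finitely many $C^\infty$ functions, sampled uniformly. Run S-ADMM with $\eta_t=\eta(t+1)^\vartheta$, where $\vartheta\in(0,1]$. Almost surely on the event that $(x_t)$ is bounded, the values
$$\tilde F(x_t)=f(x_t)+\sum_j\psi\big((Ax_t)_j\big)$$
converge, and every cluster point $\bar x$ of $(x_t)$ satisfies
$$0\in\nabla f(\bar x)+A^TU(A\bar x). \tag{7}$$

The proof is in Appendix F. When $0<|(Ax)_j|<h$, the $j$-th multiplier accumulates the constraint violation until the threshold is crossed, and then resets. The slowly moving $x_t$ responds only to the mean of this oscillation, which produces the force $\psi'$.

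## 4 An Example

The spurious solutions of (7) do attract S-ADMM, however large the penalty.

**Proposition 9.** Fix $L,\rho,\nu>0$ and $\vartheta\in(0,1]$. In the setting of Theorem 8, take one variable and $A=1$. Put $x^*=3h/4$, and let $f$ be the average of
$$f_\pm(x)=\frac L2(x-x^*)^2-\frac{\rho x^*}2x\pm\sigma x,\qquad 0<\sigma\le\frac{Lh}{16}.$$
For all large $\eta$, S-ADMM started from $x_0=x^*$, $\lambda_0=0$ almost surely satisfies $x_t\to x^*$, $y_{2t+1}=0$ and $y_{2t}\to2x^*$.

The proof is in Appendix G. The constraint violation $|x_t-y_t|$ tends to $3h/4$. The limit $x^*$ is not stationary for $f+g$, even in Clarke's sense, since $g$ is constant near $x^*$ and $f'(x^*)=-\rho x^*/2$.

Now suppose $\rho\ge160L$, $\eta\ge200\rho$ and $\vartheta>1/2$, and change only the multiplier factor, to $\tau_t=\rho/(2\eta_t)$. By Theorem 5, $(x_t)$ is then almost surely bounded, and its cluster points are among the true stationary points $0$ and $x^*(1+\rho/(2L))$.

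## 5 Conclusions

Nonconvex stochastic ADMM converges without variance reduction or mini-batches when its multiplier step is below a critical value proportional to the primal step. After lifting, it attains the optimal order $1/\epsilon^2$ for every problem of the form (1) satisfying Assumptions 1–3. With the classical multiplier step, it can stall or converge to a stationary point of another problem.

We have not decided the boundary case $\kappa=1$, or whether the noise-free terms of Theorem 6 are optimal. It would also be useful to find the analogue of (6) for sparsity and rank constraints.

## Appendix A. Proof of Lemma 2

Drop the index $t$. Write $\alpha=1/\eta$, $\omega=1-\kappa$, $\Lambda=\rho\|A\|^2$, and
$$a=\nabla f(x)-A^T\lambda,\qquad u=\rho A^Te,\qquad s=a+u,\qquad P=\|a\|^2+\|u\|^2 .$$
These quantities are determined before the sample is drawn, and $\|s\|^2\le2P$. The primal step is $d=x_{t+1}-x_t=-\alpha(s+\xi)$. Conditions (2) and (4) give
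$$\tau=2\gamma\alpha,\qquad L\le\frac{\omega\gamma}{20},\qquad 2\gamma\le\Lambda,\qquad \tau\le\alpha\Lambda\le\frac\omega{100}.$$

**The change of $R$.** Regard $R$ as a function of $x$ and $q=-A^T\lambda$. The maximization is strongly concave, and its solution satisfies $\gamma b=\nabla f(x-b)+q$. By Danskin's theorem,
$$\nabla_qR=b,\qquad \nabla_xR=m:=\nabla f(x)-\nabla f(x-b)=a-\gamma b .$$
Since $\|m\|\le L\|b\|$, we have
$$\gamma\|b\|\le2\|a\|,\qquad \|m\|\le\omega\|a\|/10. \tag{8}$$
For two arguments $(x,q)$ and $(x',q')$, the same equations give
$$(\gamma-L)\|b'-b\|\le L\|x'-x\|+\|q'-q\|,\qquad \|m'-m\|\le2L\|x'-x\|+L\|b'-b\| .$$
In one iteration, $q$ changes by $\delta=\tau u+\tau\rho A^TAd$. Integrating along the segment,
$$R_{t+1}-R_t-\langle m,d\rangle-\langle b,\delta\rangle\le L\|d\|^2+\frac{(L\|d\|+\|\delta\|)^2}{2(\gamma-L)}\le2L\|d\|^2+\frac2\gamma\|\delta\|^2 .$$
Moreover, $\frac2\gamma\|\delta\|^2\le8\Lambda\alpha^2\big(\|u\|^2+\Lambda\rho\|Ad\|^2\big)$.

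**The change of $\mathcal L_\rho$.** The $y$-step lowers $\mathcal L_\rho$ by at least $\frac12\|y_{t+1}-y_t\|_H^2$. The $x$-step raises it by at most
$$\langle s,d\rangle+\frac L2\|d\|^2+\frac\rho2\|Ad\|^2 .$$
The multiplier step raises it by exactly
$$\tau\rho\|e+Ad\|^2=\tau\rho\|e\|^2+2\tau\langle u,d\rangle+\tau\rho\|Ad\|^2 .$$

**The sum.** Since $\frac12+\tau+8\alpha^2\Lambda^2\le1$, we obtain
$$V_{t+1}-V_t+\tfrac12\|y_{t+1}-y_t\|_H^2\le I_1+I_2+I_3,$$
where
$$\begin{aligned}
I_1&=\langle s+m,d\rangle+\tau\rho\|e\|^2+\tau\langle b,u\rangle,\\
I_2&=2\tau\langle u,d\rangle+\tau\rho\langle b,A^TAd\rangle+8\Lambda\alpha^2\|u\|^2,\\
I_3&=3L\|d\|^2+\rho\|Ad\|^2 .
\end{aligned}$$
We have $\mathbb E_td=-\alpha s$ and $\tau b=2\alpha(a-m)$. Assumption 4 gives $\tau\rho\|e\|^2\le\alpha\kappa\|u\|^2$. The terms in $\langle a,u\rangle$ now cancel:
$$\begin{aligned}
\mathbb E_tI_1&\le\alpha\big(-\|a+u\|^2-\langle m,a+u\rangle+\kappa\|u\|^2+2\langle a-m,u\rangle\big)\\
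&=-\alpha\big(\|a\|^2+\omega\|u\|^2+\langle m,a+3u\rangle\big)\le-\tfrac34\omega\alpha P .
\end{aligned}$$
The last step uses (8) and $\|a\|^2+3\|a\|\|u\|\le\frac52P$. For the other two terms,
$$\mathbb E_tI_2\le\Lambda\alpha^2\big(2\|u\|\|s\|+4\|a\|\|s\|+8\|u\|^2\big)\le17\Lambda\alpha^2P,$$
$$\mathbb E_tI_3\le\alpha^2(3L+\Lambda)\|s\|^2+\alpha^2N\le4\Lambda\alpha^2P+\alpha^2N .$$
As $21\Lambda\alpha\le\omega/4$, the total is at most $-\frac12\omega\alpha P+\alpha^2N$. Finally, $\|H\|\le\eta$ gives $\alpha\|H(y_{t+1}-y_t)\|^2\le\|y_{t+1}-y_t\|_H^2$, which supplies the last term of $\Theta_t$. ∎

## Appendix B. Proof of Lemma 3

Put $r=\rho\sigma_A$, so that $L\le r/160$ and $\gamma\le r/2$. Let $k=x_t-x_t^\circ$ and $a=\nabla f(x_t)-A^T\lambda_t$. Then $Ak=Ax_t+By_t-c$. Since $k$ lies in the range of $A^T$, we have $\|Ak\|^2\ge\sigma_A\|k\|^2$.

Using $-\langle\lambda_t,Ak\rangle=\langle a-\nabla f(x_t),k\rangle$ and the smoothness of $f$,
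$$\mathcal L_\rho(x_t,y_t,\lambda_t)\ge f(x_t^\circ)+g(y_t)-\|a\|\|k\|+\frac{r-L}2\|k\|^2 .$$
Smoothness also gives
$$R(x_t,\lambda_t)\ge\max_b\Big\{\langle a,b\rangle-\frac{\gamma+L}2\|b\|^2\Big\}\ge\frac{7\|a\|^2}{8r}.$$
Add these bounds and use $\|a\|\|k\|\le\frac3{4r}\|a\|^2+\frac r3\|k\|^2$. This proves the first claim.

For a feasible start with $\lambda_0=0$, we have $\mathcal L_\rho=f(x_0)+g(y_0)$ and $R(x_0,0)\le f(x_0)-f^*\le\Delta$. ∎

## Appendix C. Proof of Theorem 5

Write $\alpha_t=1/\eta_t$. Theorem 4 gives $\sum\alpha_t\Theta_t<\infty$ almost surely. The martingales $\sum\alpha_t\xi_t$ and $\sum\alpha_t\tau_t\xi_t$ are bounded in $L^2$, so they converge almost surely. Fix a sample path with these three properties.

Because $g$ is bounded below and $B$ has full column rank, the minimizers of $\mathcal L_\rho(x,\cdot,\lambda)$ stay bounded when $(x,\lambda)$ does. By lower semicontinuity, limits of such minimizers are minimizers at the limiting $(x,\lambda)$.

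Suppose a cluster point $(\bar x,\bar\lambda)$ violates the conclusion. By the preceding paragraph, there are a ball $\mathcal B$ around it and constants $c_1,c_2>0$ such that $c_1\le\Theta_t\le c_2$ whenever $(x_t,\lambda_t)\in\mathcal B$.

Inside $\mathcal B$, the increment of $(x_t,\lambda_t)$ is $O(\alpha_t)$ plus $(-\alpha_t\xi_t,\ \alpha_t\tau_t\rho A\xi_t)$, and the latter is a term of a convergent series. Hence there is $c_3>0$ such that each late visit to the concentric ball of half the radius begins a stay in $\mathcal B$ over which $\sum\alpha_t\ge c_3$. Such visits occur arbitrarily late, contradicting $\sum\alpha_t\Theta_t<\infty$.

For the last claim, $V_t+N\sum_{j\ge t}\alpha_j^2$ is a supermartingale that is bounded below, so it is almost surely bounded. Lemma 3 then bounds $x_t^\circ$, $x_t$ and $A^T\lambda_t$ in turn. Assumption 4 bounds $\lambda_t$. ∎

## Appendix D. Proof of Theorem 6

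We treat (a) and (b) first. The smooth part of (3) is $L$-smooth with infimum $f^*$. Its constraint matrix is
$$\mathcal A=\begin{pmatrix}I&-I&0\\0&\beta A&-I\end{pmatrix},\qquad I\preceq\mathcal A\mathcal A^T\preceq(2+\beta^2\|A\|^2)I .$$
Thus (2) and (4) hold for the lifted problem with $\kappa=1/2$ and $\sigma_{\mathcal A}=1$. The noise is $(\xi_t,0,0)$, and $\|\mathcal A(\xi_t,0,0)\|=\|\xi_t\|$. We may therefore take $N=163L\sigma^2$, whatever the value of $\beta$.

Since $\eta\Delta/\epsilon\ge1$, we have $T\le101\eta\Delta/\epsilon$. Since $\eta\ge101N/\epsilon$, this gives $NT/\eta^2\le\Delta$. Lemmas 2 and 3 now yield
$$\mathbb EV_t-f^*-g^*\le3\Delta\quad(t\le T),\qquad \frac1T\sum_{t<T}\mathbb E\Theta_t\le\frac{12\eta\Delta}T\le0.12\,\epsilon . \tag{9}$$

Omit the index $t$ and write $y$ for $y_{t+1}$. The gradient and constraint residuals of the lifted problem are
$$s=\big(\nabla f(x)-\hat\lambda^{(1)},\ \ \hat\lambda^{(1)}-A^T\mu,\ \ Lw+\mu/\beta\big),\qquad e=\big(x-z,\ \ \beta(Az+By-c)-w\big).$$
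By (5), $\|s\|^2\le2\Theta$ and $\|e\|^2\le\Theta/\rho^2$. Adding the first two blocks of $s$ gives
$$\|\nabla f(z)-A^T\mu\|^2\le3\big(\|s\|^2+L^2\|e\|^2\big)\le7\Theta .$$
Also by (5), $\operatorname{dist}^2(B^T\mu,\partial g(y))\le\Theta$. With (9), these bounds give the first two conditions of Definition 1. It remains to check feasibility. Expectations below include the random index.

**Case (a).** Let $w^\circ$ be the $w$-block of the projection in Lemma 3. That lemma gives
$$V_t-f^*-g^*\ge\frac L2\|w^\circ\|^2+\frac\rho8\|w-w^\circ\|^2\ge\frac L4\|w\|^2 .$$
Hence $\mathbb E\|w\|^2\le12\Delta/L$, and
$$\beta^2\,\mathbb E\|Az+By-c\|^2\le2\mathbb E\|w\|^2+2\mathbb E\|e\|^2\le\frac{24\Delta}L+\frac\epsilon{L^2}\le\frac{25\Delta}L=\beta^2\epsilon .$$

**Case (b).** Here $H=0$ and $-\mu\in\partial g(y)$, so $\|\mu\|\le G$. The last blocks of $s$ and $e$ give
$$L\beta\|Az+By-c\|\le G/\beta+\|s\|+L\|e\| .$$
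Therefore
$$\mathbb E\|Az+By-c\|^2\le\frac{3G^2}{L^2\beta^4}+\frac{7\,\mathbb E\Theta}{L^2\beta^2}\le\frac\epsilon3+\frac\epsilon2 .$$

**Case (c).** Now $\mathcal A=\sqrt3\begin{pmatrix}I&-I\\0&\beta A\end{pmatrix}$, and
$$\|\mathcal A^T\lambda\|^2=3\|\lambda^{(1)}\|^2+3\|\beta A^T\lambda^{(2)}-\lambda^{(1)}\|^2\ge\|\lambda^{(1)}\|^2+\beta^2\|A^T\lambda^{(2)}\|^2\ge\|\lambda\|^2 .$$
The bounds on $\|\mathcal A\|^2$, $\|H\|$ and $N$ at most triple, and $\eta$ has been tripled. So (9) and the first two conditions follow as before. Finally,
$$\|Az+By-c\|^2\le\frac{\|e\|^2}{\beta^2}\le\frac{\Theta}{\rho^2\beta^2}\le\Theta .$$

Substituting each choice of $\beta$ into $T$ gives the stated orders. ∎

## Appendix E. Proof of Theorem 7

Let $G=1/16$ and $\alpha=1/\eta$. Put $\zeta_t=x_t-\lambda_t/\rho$ and $p_t=\rho(\zeta_t-y_{t+1})$. The point $y_{t+1}$ minimizes $g(y)+\frac\rho2\|y-\zeta_t\|^2$, so $p_t$ is a Fréchet subgradient of $g$ at $y_{t+1}$. Since $f\equiv0$,
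$$x_{t+1}=x_t-\alpha(p_t+\xi_t),\qquad \lambda_{t+1}=(1-\tau)\lambda_t-\tau p_t-\tau\rho(x_{t+1}-x_t). \tag{10}$$

**Part (a).** Take $g(y)=\max\{-1,-G|y|\}$ and no noise. This instance is hard. If $0<|\zeta_t|\le2G/\rho$ and $s_t=\operatorname{sign}\zeta_t$, then $y_{t+1}=\zeta_t+s_tG/\rho$. In that case (10) becomes
$$x_{t+1}=x_t+\alpha Gs_t,\qquad \lambda_{t+1}=(1-\tau)\lambda_t+\tau(1-\alpha\rho)Gs_t . \tag{11}$$
For $s_t=(-1)^t$, the solutions of (11) are
$$x_t=-s_t\frac{\alpha G}2+x',\qquad \lambda_t=-s_t\frac{\tau(1-\alpha\rho)G}{2-\tau}+(1-\tau)^t\lambda',$$
with free constants $x'$ and $\lambda'$. Along them,
$$|\zeta_t-s_t\zeta^*|\le|x'|+\frac{|\lambda'|}\rho,\qquad \zeta^*=\frac G\rho\Big(\frac{\tau(1-\alpha\rho)}{2-\tau}-\frac{\alpha\rho}2\Big).$$
The hypothesis says exactly that $\zeta^*>0$. It also forces $\alpha\rho<2/3$, and clearly $\zeta^*\le G/\rho$. If $|x'|+|\lambda'|/\rho<\zeta^*$, the assumed signs are correct for every $t$, so these formulas give the actual run. It satisfies $|x_t|,|y_t|\le3G/\rho<1$ and $|\lambda_t|\le2G$.

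**Part (b), $\alpha\rho<1/3$.** Use the same instance with $x_0=y_0=G/(4\rho)$ and $\lambda_0=0$. From (11),
$$\zeta_1=\frac G\rho\Big(2\alpha\rho-\frac34\Big)<0,\qquad \zeta_2=\frac G\rho\Big(\frac54-\alpha\rho\Big)>0,\qquad (x_3,\lambda_3)=(x_1,\lambda_1).$$
So the run is trapped forever.

**Part (b), $\alpha\rho\ge1/3$.** We hide the descent directions in a cone, an idea of Kornowski and Shamir (2022). Write $y=(y',y'')\in\mathbb R\times\mathbb R^n$, and let
$$\phi(y)=\min\{\|y''\|,\ 2\|y''\|-|y'|\},\qquad g=\max\{-1,G\phi\}.$$
The function $g$ is $\sqrt5G$-Lipschitz and equals $G\phi$ where $|y'|<16$.

At every point, $\phi$ decreases at rate at least $1$ in some unit direction: shrink $y''$ if $y''\ne0$, and increase $|y'|$ otherwise. Thus all Fréchet subgradients of $g$ in the region $|y'|<16$ have norm at least $G$, and so do all limiting subgradients.

Let $f$ be the average of the $2n$ linear functions $\pm x''_j$, sampled uniformly. Then $f\equiv0$ and $\sigma=1$, and the instance is hard. Start from $\lambda_0=0$ and a unit vector $x_0=y_0$ with first coordinate zero. Then $\Delta=1+G$.

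Suppose that $x_t'=\lambda_t'=0$ and $\|\zeta_t\|\ge6G/\rho$, as holds at $t=0$. Since $\|y_{t+1}-\zeta_t\|<3G/\rho$,
$$|y_{t+1}'|<3G/\rho<\|y_{t+1}''\| .$$
So $g(y)=G\|y''\|$ near $y_{t+1}$, which gives $p_t'=y_{t+1}'=0$. By (10), $x_{t+1}'=\lambda_{t+1}'=0$ and
$$\zeta_{t+1}=x_t+(1/\rho-2\alpha)p_t-2\alpha\xi_t .$$
The $2n$ possible values of $\zeta_{t+1}$ are at mutual distances at least $2\sqrt2\alpha>12G/\rho$. At most one of them has norm below $6G/\rho$. All first coordinates therefore stay zero for $T$ iterations with probability at least $1-T/(2n)$. Take $n\ge T/(2\delta)$. ∎

## Appendix F. Proof of Theorem 8

Averaging out a fast variable is a standard device in stochastic approximation (Borkar, 2006). We use the following result of Benaïm, Hofbauer and Sorin (2005, Theorem 3.6 and Proposition 3.27).

> Let $\mathcal F$ be a set-valued map with closed graph, nonempty compact convex values and at most linear growth. Let $X$ be a bounded, absolutely continuous path. Suppose there are $\delta(s)\to0$ and a locally integrable $W$ such that:
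>
> (i) for almost every $s$, $\dot X(s)-W(s)$ is within $\delta(s)$ of $\mathcal F(z)$ for some $z$ within $\delta(s)$ of $X(s)$;
>
> (ii) for each $S>0$, $\sup_{0\le r\le S}\|\int_s^{s+r}W\|\to0$ as $s\to\infty$.
>
> Let $\Phi$ be continuous and nonincreasing along solutions of $\dot x\in\mathcal F(x)$. Suppose that $\Phi(x(s))<\Phi(x(0))$ for $s>0$ whenever $x(0)$ lies outside a set $\mathcal C$, and that $\Phi(\mathcal C)$ has empty interior. Then the limit set of $X$ lies in $\mathcal C$, and $\Phi$ is constant on it.

We apply it with $\mathcal F(x)=-\nabla f(x)-A^TU(Ax)$, with $\Phi=\tilde F$, and with $\mathcal C$ the solution set of (7). The map $U$ is bounded and has closed graph and interval values, so $\mathcal F$ qualifies.

**Step 1: the fast recursion.** Let $Z(\zeta)=\zeta$ for $|\zeta|<h$ and $Z(\zeta)=0$ for $|\zeta|>h$, with either value allowed at $|\zeta|=h$. Put $\alpha_t=1/\eta_t$ and $q_{t+1}=-\hat\lambda_t/\rho$. The $y$-step is hard thresholding, so for $t\ge1$,
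$$q_{t+1}=Z(q_t+w_t),\qquad w_t=A(2x_t-x_{t-1}),\qquad x_{t+1}=x_t-\alpha_t(v_t+\rho A^Tq_{t+1}). \tag{12}$$
Here $Z$ acts coordinatewise, and $y_{t+1}=q_t+w_t-q_{t+1}$. Every coordinate of $q_t$ lies in $[-h,h]$.

**Step 2: its mean.** Consider one coordinate. We claim that for each $w\in\mathbb R$ and $\varepsilon>0$ there are $\delta>0$ and $n_0$ with the following property. If $|w_t-w|\le\delta$ for $n\ge n_0$ consecutive steps, the mean of $\rho q_{t+1}$ over those steps is within $\varepsilon$ of $U(w)$.

For $w=0$ this is immediate. By symmetry, assume $w>0$. Let $K=\lfloor h/w\rfloor$ and take $\delta\le w/2$. Then $q_t$ rises by at least $w/2$ per step until it is reset to zero, which happens within $4h/w+2$ steps.

After a reset, the first $K+1$ partial sums of the inputs are within $(K+1)\delta$ of $w,2w,\dots,(K+1)w$. For small $\delta$, each later cycle therefore consists of $J$ values close to $w,\dots,Jw$, followed by one zero. Here $J=K$ if $h/w$ is not an integer, and $J\in\{K-1,K\}$ if it is.

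The mean of $q$ over a cycle is within $K\delta$ of $Jw/2$, and $\rho Jw/2\in U(w)$. The set $U(w)$ is convex, and the incomplete cycles at the two ends contribute $O(1/n)$. The claim follows.

**Step 3: conditions (i) and (ii).** Interpolate $x_t$ linearly, giving step $t$ the duration $\alpha_t$.

For each integer $R_0$, the variables $\xi_t\mathbf 1\{\|x_t\|\le R_0\}$ are bounded martingale differences. Over the $k$-th unit time interval, the squares of their weights $\alpha_t$ sum to $O(k^{-\vartheta})$. Azuma's maximal inequality and the Borel–Cantelli lemma show that the noise satisfies (ii) on almost every bounded path. Fix such a path. On it, $\|x_{t+1}-x_t\|=O(\alpha_t)$.

Given $\varepsilon>0$, cover the closure of the path by finitely many balls with centres $z_i$ and radii at most $\varepsilon$. Choose the radii so small that Step 2 applies in each coordinate, with $w=(Az_i)_j$, to all inputs $Ax$ with $x$ in the doubled ball. Let $n(\varepsilon)$ exceed all the corresponding $n_0$.

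During any sufficiently late block of $n(\varepsilon)$ steps, the points $x_t$ and $2x_t-x_{t-1}$ stay in one doubled ball. The block mean $\bar q$ of $q_{t+1}$ then has $\rho\bar q$ coordinatewise within $\varepsilon$ of $U(Az_i)$.

Partition the late iterations into such blocks. Let $\varepsilon\to0$ so slowly that the preceding property persists, and that $n\alpha_t\to0$ and $\alpha_{t+n}/\alpha_t\to1$ for the block of length $n$ starting at $t$. Then (i) holds with
$$W=-\xi_t-\rho A^T(q_{t+1}-\bar q).$$
The sum of $\alpha_t(q_{t+1}-\bar q)$ over a complete block is $o(1)$ times the duration of that block. Over part of a block it is $o(1)$. This gives (ii).

**Step 4: descent.** Let $x(s)$ solve $\dot x\in\mathcal F(x)$. The set $D$ is countable, so for almost every $s$, each coordinate of $Ax(s)$ either lies outside $D$ or has derivative zero. Since $\psi$ is Lipschitz,
$$\frac d{ds}\tilde F(x(s))=\langle\nabla f(x)+A^Tu,\dot x\rangle\qquad\text{for every }u\in U(Ax).$$
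This derivative thus equals $-\|\dot x\|^2$. If $x(0)\notin\mathcal C$, the closed graph keeps $\|\dot x\|$ bounded away from zero for small $s$, so the decrease is strict.

**Step 5: critical values.** Assign to each coordinate of $Ax$ either a point of $D$ or a component of $\mathbb R\setminus D$. This divides the space into countably many sets, each relatively open in an affine subspace. On each set $\tilde F$ is $C^\infty$, and the points of $\mathcal C$ are critical for its restriction. By Sard's theorem, $\tilde F(\mathcal C)$ has measure zero. The cited result now proves the theorem. ∎

## Appendix G. Proof of Proposition 9

Recursion (12) also holds at $t=0$, with $q_0=0$ and $x_{-1}=x_0$. Put $\delta=\min\{h/16,\ Lh/(32\rho)\}$. For large $\eta$, we show by induction that
$$|x_t-x^*|\le h/8,\qquad |x_t-x_{t-1}|\le\delta .$$

While these bounds hold, $w_t\in[9h/16,15h/16]$. Hence $q_{t+1}=w_t$ for even $t$, and $q_{t+1}=0$ for odd $t$. The error $r_t=x_t-x^*$ then obeys
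$$r_{t+1}=(1-c_t)r_t-\alpha_t(-1)^t\frac{\rho x^*}2-\alpha_tn_t,\qquad r_0=0,$$
where $c_t=\alpha_t(L+\rho\mathbf 1\{t\text{ even}\})\in[\alpha_tL,1]$ and $|n_t|\le\sigma+\rho\delta\le3Lh/32$.

Because $c_t\ge\alpha_tL$, the terms $n_t$ contribute at most $3h/32$ to $|r_{t+1}|$. By Abel summation, the alternating terms contribute at most $\alpha_0\rho x^*$, which is below $h/32$ for large $\eta$. Also,
$$|x_{t+1}-x_t|\le\alpha_0\big(Lh/8+\rho x^*/2+\sigma+\rho h\big)\le\delta$$
for large $\eta$. This completes the induction.

On $[5h/8,7h/8]$ we have $f'(x)+\psi'(x)=(L+\rho/2)(x-x^*)$. Theorem 8 therefore gives $x_t\to x^*$ almost surely. The claims about $y_t$ follow from $y_{t+1}=q_t+w_t-q_{t+1}$. ∎
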